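\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Et}{\tilde{\mathcal{E}}}

\title{\textbf{Why Information Validates the Prior:\\ A Short Proof and an Extension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Kartik, Lee, and Suen showed that information validates the prior. With finitely many states, likelihood-ratio ordered priors of full support, and experiments with monotone likelihood ratios, Anne's forecast of Bob's posterior mean moves toward her own prior mean as the experiment improves in Blackwell's order. This note derives their full theorem by taking the expectation of one pointwise inequality, without any stochastic-dominance argument. The same inequality is then used to replace Blackwell's order by Lehmann's when signals are continuously distributed on a state-independent interval.
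\end{abstract}

\section{Introduction}

Two Bayesians who start from different priors disagree about the state. They also disagree about what the evidence will show, so each may expect the other to be proved wrong. Does better evidence strengthen that expectation? If it does, what property of updating is responsible?

\citet*{KLS21}, henceforth KLS, answered the first question. Suppose Bob's prior on a finite set of real states dominates Anne's in likelihood ratio, and experiments have monotone likelihood ratios. Then the more informative the experiment in the sense of \citet{Blackwell53}, the closer Anne expects Bob's posterior mean to be to her prior mean. KLS call this \emph{information validates the prior} (IVP). This note concerns the second question.

\paragraph{A short proof.}
Section~\ref{sec:proof} proves IVP under KLS's hypotheses. The idea is to do all the accounting with Bob's probabilities. Anne's expectations are then Bob's, with a weight attached to each signal. Her weight is low where his posterior mean is high.

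Let Bob see the worse signal first and the better one second. Anne's forecast of his second revision discounts upward moves and magnifies downward ones. Freezing the weight at a level determined before the revision therefore raises the forecast. With a frozen weight, however, the forecast is zero, since Bob's beliefs are a martingale. So Anne expects a downward revision, which is IVP.

KLS instead pass through a sequence of stochastic-order comparisons between the individuals' conditional beliefs. The present proof needs only one of the order facts they use, the monotonicity of posterior expectations in the signal.

\paragraph{An extension.}
KLS ask whether a weaker comparison of experiments would do. Section~\ref{sec:lehmann} shows that the accuracy order of \citet{Lehmann88} suffices, given their other hypotheses, if signals are continuously distributed on a state-independent interval. The proof of IVP does not depend on that section.

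\section{Information Validates the Prior}
\label{sec:proof}

There are finitely many states, with real values $\omega_1\le\dots\le\omega_L$. Comparisons such as $\omega'>\omega$ refer to the order of the indices,\footnote{This matters only if two states share a value, as KLS allow, and their hypotheses must then be read this way. Take values $(0,0,1)$, a uniform prior for Bob, the prior $(\frac12,\frac14,\frac14)$ for Anne, and a signal revealing only whether the second state obtains. The ordering conditions below hold for all pairs with distinct values. Yet Anne's forecast of Bob's posterior mean is $3/8$, above his prior mean of $1/3$.} and monotonicity is always weak. Anne and Bob have full-support priors $\beta_A$ and $\beta_B$, with means $m_A$ and $m_B$. The likelihood-ratio order $\beta_A\le_{LR}\beta_B$ means that
\[
r(\omega)\equiv\beta_A(\omega)/\beta_B(\omega)
\]
is decreasing.

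An experiment $\Ex$ draws a signal $s$ from a measurable space according to a density $p(s|\omega)$ with respect to a $\sigma$-finite measure. It is an \emph{MLRP-experiment} if, for some total order on signals,
\[
p(s'|\omega')p(s|\omega)\ge p(s'|\omega)p(s|\omega')
\quad\text{whenever } s'\succ s \text{ and } \omega'>\omega .
\]
It is \emph{more informative} than $\Et$ if passing $s$ through a state-independent Markov kernel $Q(\cdot|s)$ reproduces, in each state, the distribution of $\Et$'s signal $\tilde s$. The two signal spaces may differ.

Individual $i$ has expectation operator $\E_i$, signal density $p_i(s)\equiv\sum_\omega\beta_i(\omega)p(s|\omega)$, and posterior mean $m_i^s$. Signals with zero density in every state form a null set and are discarded. Anne's weight on signal $s$ is
\[
r^s\equiv p_A(s)/p_B(s)=\E_B[r(\omega)\mid s],
\]
where the equality is Bayes' rule. The MLRP enters only through the following standard fact \citep{Milgrom81}.

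\begin{lemma}
\label{lem:mono}
In an MLRP-experiment, $\E_B[h(\omega)\mid s]$ is increasing in $s$ whenever $h$ is increasing.
\end{lemma}

\begin{proof}
For $s'\succ s$, multiplying $\E_B[h\mid s']-\E_B[h\mid s]$ by $p_B(s)p_B(s')$ gives
\[
\sum_{\omega'>\omega}\beta_B(\omega)\beta_B(\omega')\,[h(\omega')-h(\omega)]\,
[p(s'|\omega')p(s|\omega)-p(s'|\omega)p(s|\omega')]\ge0. \qedhere
\]
\end{proof}

\begin{theorem}[KLS, Theorem 1]
\label{thm:IVP}
Suppose $\beta_A\le_{LR}\beta_B$. For any two MLRP-experiments with $\Ex$ more informative than $\Et$,
\begin{align}
m_A&\le \E_A^{\Ex}[m_B^s]\le \E_A^{\Et}[m_B^{\tilde s}]\le m_B, \label{e:A}\\
m_A&\le \E_B^{\Et}[m_A^{\tilde s}]\le \E_B^{\Ex}[m_A^s]\le m_B. \label{e:B}
\end{align}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mono}, applied to $\omega$ and to $-r$, the mean $m_B^s$ is increasing in $s$ and the weight $r^s$ is decreasing. With $t$ ranging over the signals of $\Ex$ and $\sup\emptyset\equiv0$, put
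\[
\varphi(x)\equiv\sup\{r^t: m_B^t>x\}.
\]
This function is bounded and decreasing, hence measurable. If $m_B^s>x$, then $r^s\le\varphi(x)$ by definition. If $m_B^s\le x$, then every $t$ in the supremum has $t\succ s$, so $r^s\ge\varphi(x)$. In both cases,
\begin{equation}
\label{e:key}
r^s\,(m_B^s-x)\le\varphi(x)\,(m_B^s-x).
\end{equation}
Draw $\tilde s$ from $Q(\cdot|s)$, set $x=m_B^{\tilde s}$, and take expectations:
\begin{equation}
\label{e:main}
\E_A\big[m_B^s-m_B^{\tilde s}\big]
=\E_B\big[r^s\,(m_B^s-m_B^{\tilde s})\big]
\le\E_B\big[\varphi(m_B^{\tilde s})\,(m_B^s-m_B^{\tilde s})\big]=0.
\end{equation}
The first equality holds because $p_A(s)=r^sp_B(s)$ and the individuals agree on $Q$. The last holds because $Q$ does not depend on the state, so that $m_B^s=\E_B[\omega\mid s,\tilde s]$ and hence $\E_B[m_B^s\mid\tilde s]=m_B^{\tilde s}$.

This proves the middle inequality of \eqref{e:A}. The outer two are special cases of it: compare full revelation, which has the MLRP, with $\Ex$, and compare $\Et$ with a constant signal. Finally, \eqref{e:B} is \eqref{e:A} after exchanging the individuals, negating the states, and reversing the orders on states and signals.
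\end{proof}

To see what the proof does, suppose $r(\omega)=a-b\omega$ with $b\ge0$, as is automatic when there are just two states and their values differ. Then $r^s=a-bm_B^s$, and one may use $\varphi(x)=a-bx$. Inequality \eqref{e:key} reduces to $b(m_B^s-x)^2\ge0$, and the better experiment lowers Anne's forecast by exactly $b\,\E_B[(m_B^s-m_B^{\tilde s})^2]$. In general the points $(m_B^s,r^s)$ lie on a decreasing curve rather than a line, and $\varphi$ traces that curve.

\paragraph{Comparison with the original proof.}
KLS's argument (Appendix A of their July 2020 version) conditions on $\tilde s$ and links five facts:
\begin{enumerate}
\item[i.] updating preserves the likelihood-ratio order of beliefs;
\item[ii.] that order implies first-order stochastic dominance;
\item[iii.] given $\tilde s$, the distribution of $s$ increases stochastically with the state;
\item[iv.] mixing over states, Bob's conditional distribution of $s$ therefore dominates Anne's;
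\item[v.] posterior means increase with the signal.
\end{enumerate}
Both proofs use the martingale property and the same reduction to one inequality. The proof above keeps point v, which is Lemma~\ref{lem:mono}, and replaces points i--iv by the two-case check of \eqref{e:key}. It never uses Anne's posteriors to obtain \eqref{e:A}, and it needs neither a conditional distribution of $s$ given $\tilde s$ nor a distribution function on the signal space.\footnote{Point iii takes some care. A footnote in that version identifies the distribution of $s$ given $(\omega,\tilde s)$ with its distribution given $\omega$, which generally fails, for instance when $\tilde s=s$. The step can be repaired by showing that the MLRP survives conditioning on $\tilde s$. Here the issue does not arise.} The only other treatment of the full theorem that I know is in the lecture notes of \citet[Section 6.5]{Liang22}, which leave supporting steps as an exercise.

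The ingredients of the short proof have precedents. Reweighting by the ratio of priors is the method of \citet{AC16}. It turns Anne's forecast into $\E_B[r^sm_B^s]$, an expected product of two posterior means. That is the sender's objective in \citet{RS10}, whose model \citet{OR20} connect to heterogeneous priors. Rayo and Segal observe that pooling two oppositely ordered prospects raises this objective, which is \eqref{e:main} for a garbling that merges two signals. Inequality \eqref{e:key} adapts the classical centering argument for Chebyshev's inequality on the covariance of monotone functions. \citet[Proposition 4]{HR20} use the monotonicity of both the weight and the posterior, proved by the same expansion as Lemma~\ref{lem:mono}. For finite signal spaces their result yields the last inequality in \eqref{e:A}, but it does not compare two informative experiments. The contribution here is to combine these ideas through a single function $\varphi$ that handles every garbling at once.

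\section{Lehmann's Order}
\label{sec:lehmann}

Inequality \eqref{e:key} involves only the better experiment. It therefore remains useful when no garbling links the two.

\paragraph{A decision problem.}
Suppose $\beta_A\le_{LR}\beta_B$ and $\Ex$ has the MLRP, and construct $\varphi$ as above. Let Bob choose $x\in[\omega_1,\omega_L]$ and receive
\[
u(x,\omega)\equiv\varphi(x)(x-\omega)-r(\omega)x.
\]
Because $\varphi$ and $r$ are decreasing, $u$ is supermodular: $u(x,\omega')-u(x,\omega)$ is increasing in $x$ for $\omega'>\omega$.

\begin{lemma}
\label{lem:decision}
Under any experiment, Bob's expected payoff from choosing his posterior mean is minus Anne's expectation of that mean. Under $\Ex$, this choice is optimal.
\end{lemma}

\begin{proof}
When $x$ is Bob's posterior mean, iterated expectation gives $\E_B[\varphi(x)(x-\omega)]=0$, while $\E_B[r(\omega)x]=\E_A[x]$. Under $\Ex$, inequality \eqref{e:key} gives, for every $x$,
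\[
\E_B[u(x,\omega)\mid s]=\varphi(x)(x-m_B^s)-r^sx\le-r^sm_B^s,
\]
with equality at $x=m_B^s$.
\end{proof}

Thus the middle inequality of \eqref{e:A} holds whenever Bob finds $\Ex$ at least as valuable as $\Et$ in this one decision problem.

\paragraph{Comparative statics.}
Call an experiment \emph{regular} if its signals lie in an open real interval, it has the MLRP in the usual order, and each state's distribution function $F(\cdot|\omega)$ is continuous and strictly increasing on that interval. For regular experiments, $\Ex$ is \emph{more accurate} than $\Et$ \citep{Lehmann88} if
\[
T_\omega(\tilde s)\equiv F^{-1}\big(\tilde F(\tilde s|\omega)\,\big|\,\omega\big)
\]
is increasing in $\omega$ for every $\tilde s$. This order ranks some pairs that Blackwell's does not.

\begin{proposition}
\label{prop:lehmann}
Suppose $\beta_A\le_{LR}\beta_B$. For any two regular experiments with $\Ex$ more accurate than $\Et$, both \eqref{e:A} and \eqref{e:B} hold.
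\end{proposition}

Given Lemma~\ref{lem:decision}, the reason is the familiar one that accuracy is valuable in monotone decision problems \citep{Lehmann88,AL18}. Since $u$ can be discontinuous in $x$, Appendix~\ref{app:proofs} gives the argument in full. It follows Athey and Levin in matching signals by their quantiles.

\section{Conclusion}

The proof of \eqref{e:main} uses the ordering assumptions for one purpose: to ensure that $m_B^t>m_B^s$ implies $r^t\le r^s$. In words, the signals that make Bob more optimistic are those that Anne considers relatively less likely. Whenever the priors and the experiment have this property, any garbling weakly raises Anne's forecast of Bob's posterior mean.

\appendix
\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:lehmann}]
The outer inequalities each involve one experiment, so they follow from Theorem~\ref{thm:IVP} by comparing that experiment with itself. Negating states and signals preserves regularity and the accuracy order. By the symmetry used earlier, it is therefore enough to prove the middle inequality of \eqref{e:A}.

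Relabel each experiment's signals by their quantiles under Bob's prior. This continuous, strictly increasing relabeling affects neither posteriors nor accuracy, and Bob now regards both $s$ and $\tilde s$ as uniform on $(0,1)$. Fix $z\in(0,1)$. The difference
\[
D(\omega)\equiv F(z|\omega)-\tilde F(z|\omega)=F(z|\omega)-F(T_\omega(z)|\omega)
\]
has mean zero under $\beta_B$. It also has the sign of $z-T_\omega(z)$, which is decreasing in $\omega$. Consequently, for every $l$,
\[
\sum_{k\ge l}\beta_B(\omega_k)D(\omega_k)\le0.
\]
Indeed, if $D(\omega_l)\le0$ then all included terms are nonpositive, and otherwise all omitted terms are positive. As $z$ was arbitrary, Bob's distribution of $s$ conditional on $\omega\ge\omega_l$ first-order stochastically dominates his distribution of $\tilde s$ conditional on the same event.

Let $x(z)$ be Bob's posterior mean when $\Et$ yields signal $z$. It is increasing by Lemma~\ref{lem:mono}; extend it monotonically over any discarded signals. Write
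\[
u(x(z),\omega)=u(x(z),\omega_1)+\sum_{l=2}^L\mathbf 1\{\omega\ge\omega_l\}\,
\big[u(x(z),\omega_l)-u(x(z),\omega_{l-1})\big].
\]
Bob's expectation of the first term is the same for $z=s$ and $z=\tilde s$, as both are uniform. Each bracket is bounded and increasing in $z$, so his expectation of each remaining term is at least as large for $z=s$. Hence
\[
-\E_A^{\Et}[m_B^{\tilde s}]
=\E_B^{\Et}[u(x(\tilde s),\omega)]
\le\E_B^{\Ex}[u(x(s),\omega)]
\le-\E_A^{\Ex}[m_B^s],
\]
where the equality and the last inequality come from Lemma~\ref{lem:decision}.
\end{proof}

\end{document}
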